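# Sharp asymptotic variance comparisons for the Zig-Zag algorithm with subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zig-Zag process can be driven by a subsampled estimate of the gradient without changing its invariant distribution. The noise causes extra velocity switches, which are usually counted as a pure loss. We ask whether the noise can be an advantage even when the exact gradient is free, and how large that advantage can be. In every dimension $d\ge2$, under standard ergodicity conditions on the target, we show that each of any two distinct processes obtained in this way has strictly smaller asymptotic variance than the other for some observable. Their asymptotic variances agree within a factor $\kappa$ for all observables if and only if their total switching rates agree within the same factor. Increasing the subsample size from $1$ to an even $m$ changes any asymptotic variance by a factor of at most $2^m/\binom{m}{m/2}\sim\sqrt{\pi m/2}$, and this constant is sharp in both directions. In particular, subsamples of size one are computationally optimal in every dimension, as conjectured by Agrawal, Bierkens and Roberts.

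## 1. Introduction

Piecewise deterministic Markov processes give non-reversible sampling algorithms in continuous time, and the Zig-Zag process [6] is among the most studied. Much of its appeal in Bayesian statistics comes from subsampling. The gradient of the log-posterior may be replaced by an unbiased estimate built from $m$ of the $n$ observations, either directly (ZZ-SS) or with control variates (ZZ-CV). The posterior remains invariant, but the velocity switches more often than in the canonical process, which uses the exact gradient.

Agrawal, Bierkens and Roberts [1] describe the effect of these switches as $n\to\infty$. In stationarity, ZZ-SS becomes a diffusion and is slower than the canonical process by a factor $n^{1/2}$. ZZ-CV converges to a Zig-Zag process with a Gaussian target and with switching rates that decrease in $m$.

It is customary to read such results as a trade-off: smaller subsamples make each event cheaper and the process worse. For $d=1$ this is a theorem, since asymptotic variances increase with the switching rate [5, 3]. For $d\ge2$, Remark 4.8 of [1] leaves the ordering open and conjectures that $m=1$ is computationally optimal. Experiments with related approximate samplers also favour $m=1$ [10].

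In this paper we ask the opposite question. *If the exact gradient were free, could there be a reason to use a single observation instead, and how much could be gained?*

There are a few earlier indications that extra switches can help. The canonical process is reducible for a certain non-smooth potential [8, Example 1], and a small refreshment rate can enlarge the spectral gap in dimension one [9]. Neither fact compares asymptotic variances for a regular target. Hypocoercive estimates [2, 14, 4] bound the variance of the worst observable, and so do not compare two algorithms on the same observable.

### 1.1 Our contributions and summary of the results

We first show that an ordering fails in the strongest possible way when $d\ge2$. For every target satisfying the ergodicity conditions of [8], every gradient estimator that changes the process improves on the exact gradient for some observable. More generally, no process in this class dominates another (Theorem 3.4). In regular Bayesian models there are observables for which the factor $n^{1/2}$ between ZZ-SS and the canonical process is reversed (Corollary 3.5).

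The ordering is replaced by an identity. The largest factor by which two processes differ in asymptotic variance equals the largest factor by which their total switching rates differ (Theorem 3.3). There is no further dependence on the target or the dimension.

We then compute this factor for the subsample size. Write $\sigma_m^2$ for the asymptotic variance per unit of process time with subsample size $m$. Theorem 4.2 gives
$$\kappa_m^{-1}\sigma_1^2(f)\le\sigma_m^2(f)\le\kappa_m\sigma_1^2(f),\qquad \kappa_m\sim\sqrt{\pi m/2},$$
with the best possible constant. The conjecture of [1] follows. Both extremes are approached in a single family of models, by the first and second posterior moments of one contrast. Table 1 collects the results.

**Table 1.** Asymptotic variance with the more accurate gradient, divided by that with one observation.

| Setting | Observable | Ratio | Result |
|---|---|---|---|
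| $d=1$ | any | at most $1$ | [5, 3] |
| any $d$, subsample size $m$ | any | in $[\kappa_m^{-1},\kappa_m]$ | Thm. 4.2 |
| ZZ-CV limit, $d=2$ | first and second moments | approaches both ends | Ex. 5.2 |
| ZZ-CV limit, collinear regression | a second moment | at least $c\log m$ | Ex. 5.3 |
| canonical against a ZZ-CV limit | a posterior mean | greater than $1$ | Prop. 5.4 |
| canonical against ZZ-SS, $d\ge2$ | oscillating | at least $cn^{1/2}$ | Cor. 3.5 |

Section 2 sets up the processes. Section 3 compares general switching rates, Section 4 treats the subsample size, and Section 5 treats posterior moments. We close with a discussion in Section 6. The proofs are in the appendices.

## 2. Zig-Zag process with an estimated gradient

### 2.1 Total switching rates

Let $U\in C^1(\mathbb R^d)$ and let $\Pi(dx)\propto e^{-U(x)}dx$ be a probability measure. The Zig-Zag process $(X_t,V_t)$ has state space $\mathsf E=\mathbb R^d\times\{-1,1\}^d$. The position moves with velocity $V_t$, and the flip $\mathsf F_i$ of the $i$-th velocity component occurs at rate $\lambda_i$. If the algorithm uses an unbiased estimator $\zeta(x)$ of $\nabla U(x)$, then
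$$\lambda_i(x,v)=\mathbb E(v_i\zeta_i(x))_+=\tfrac12\big(q_i(x)+v_i\partial_iU(x)\big),\qquad q_i(x)=\mathbb E|\zeta_i(x)|.\tag{2.1}$$

**Definition 2.1.** A *total rate* is a continuous $q:\mathbb R^d\to[0,\infty)^d$ with $q_i\ge|\partial_iU|$ for all $i$. The canonical total rate is $q_i=|\partial_iU|$.

Each total rate defines through (2.1) a process with invariant distribution $\mu=\Pi\otimes\mathrm{Uniform}(\{-1,1\}^d)$; see [6, 8].

### 2.2 Subsampling

Let $\zeta^1,\zeta^2,\dots$ be independent copies of an unbiased estimator that is $L^1$-continuous in $x$. The total rate for subsample size $m$ is
$$q_i^{(m)}(x)=\mathbb E\Big|\frac1m\sum_{j=1}^m\zeta_i^j(x)\Big|,\tag{2.2}$$
and $q^{(\infty)}$ denotes the canonical rate. This covers ZZ-SS and ZZ-CV for a fixed data set sampled with replacement. Sampling without replacement is treated in Remark 4.3.

It also covers the large sample limit of ZZ-CV [1, Theorem 4.6]. Let $H$ be the Hessian of the negative log-likelihood of one observation, evaluated at the minimiser $x_0$ of the Kullback–Leibler divergence, and let $\mathcal I=\mathbb EH$. In the rescaled parameter $\xi$, the limit has rates (2.2) with
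$$U(\xi)=\tfrac12\xi^\top\mathcal I\xi,\qquad\zeta(\xi)=H(\xi-\xi^*)+\mathcal I\xi^*,\tag{2.3}$$
where $\xi^*$ is the rescaled reference point. We call this the *ZZ-CV limit*.

### 2.3 Notation and assumptions

An *observable* is a function $f\in L^2(\Pi)$ of the position. For the stationary process and $\alpha>0$, set
$$\sigma_{q,\alpha}^2(f)=2\int_0^\infty e^{-\alpha t}\operatorname{Cov}(f(X_0),f(X_t))\,dt,\qquad\sigma_q^2(f)=\limsup_{\alpha\downarrow0}\sigma_{q,\alpha}^2(f).$$
For centred $f$, the first quantity equals $\mathbb E(\int_0^Tf(X_t)dt)^2/\mathbb ET$, where $T$ is an independent exponential time of rate $\alpha$. Hence $\sigma_q^2(f)$ is the usual asymptotic variance whenever the latter exists. All our results also hold with $\liminf$ in place of $\limsup$. We write $\sigma_m^2$ when $q=q^{(m)}$.

Let $\mathcal C$ be the set of continuous, compactly supported observables with mean zero. Put $\partial_i^*=-\partial_i+\partial_iU$, $\Lambda=\sum_i\lambda_i$ and $\mathbf 1=(1,\dots,1)$. The following assumption is used only where stated.

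**Assumption 2.2.** The potential $U$ is $C^3$, has a non-degenerate local minimum, and satisfies $U(x)\ge c\log\|x\|-c'$ for some $c>d$ and $c'\in\mathbb R$.

Under this assumption, for any total rate and any starting point, the law of the process converges to $\mu$ in total variation [8, Theorem 1]. The usual asymptotic variance then exists and is finite on $\mathcal C$ (Lemma B.1).

## 3. Comparison of asymptotic variances

### 3.1 A two-sided bound

The mechanism can be seen in the following inequality, proved in Appendix A. If $f=\sum_i\partial_i^*h_i$ with $h_i\in C_c^\infty(\mathbb R^d)$, then, with the convention $0/0=0$,
$$\sigma_q^2(f)\le2\sum_i\Pi(q_ih_i^2)+2\sum_{i<j}\Pi\left(\frac{(\partial_ih_j+\partial_jh_i)^2}{q_i+q_j}\right).\tag{3.1}$$
The first sum increases with the rates and reflects the familiar diffusive slowdown. The second sum is absent when $d=1$, and it decreases with the rates. It reflects the memory carried by the products $v_iv_j$, which extra switches erase. The two hypotheses of our first theorem correspond to these two effects.

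**Theorem 3.1.** *Let $q,q'$ be total rates and let $\kappa\ge1$. Suppose that*
$$q_i'\le\kappa q_i\quad\text{for all }i,\qquad q_i+q_j\le\kappa(q_i'+q_j')\quad\text{for all }i\ne j.$$
*Then $\sigma_{q',\alpha}^2(f)\le\kappa\,\sigma_{q,\alpha}^2(f)$ for every observable $f$ and every $\alpha>0$. In particular $\sigma_{q'}^2(f)\le\kappa\,\sigma_q^2(f)$.*

*Proof.* See Appendix A. ∎

When $d=1$ the second hypothesis is empty, and $\kappa=1$ gives the known ordering. The next result isolates each of the two effects.

**Proposition 3.2.** *Suppose Assumption 2.2 holds. Let $\phi\in C_c^\infty(\mathbb R^d)$ be non-negative and not identically zero.*

*(i) For each $i$ there is a sequence $f_N\in\mathcal C$, not depending on $q$, such that $\sigma_q^2(f_N)\to\Pi(q_i\phi^2)$ for every total rate $q$.*

*(ii) Let $d\ge2$ and $\mathbf k=(d-1,-1,\dots,-1)$. Put $f_N(x)=\phi(x)(\cos(N\mathbf k\cdot x)-c_N)$, with $c_N$ chosen so that $\Pi(f_N)=0$. For every total rate $q$, $\sigma_q^2(f_N)$ converges to*
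$$W_q(\phi)=2^{-d}\sum_{v=\pm\mathbf 1}\int\!\!\int_0^\infty\phi(x)\phi(x+tv)\exp\Big(-\int_0^t\Lambda(x+sv,v)\,ds\Big)dt\,\Pi(dx).\tag{3.2}$$

**Theorem 3.3.** *Suppose Assumption 2.2 holds. For total rates $q,q'$ and $\kappa\ge1$, the following are equivalent:*

*(a) $\kappa^{-1}q_i\le q_i'\le\kappa q_i$ on $\mathbb R^d$ for all $i$;*

*(b) $\kappa^{-1}\sigma_q^2(f)\le\sigma_{q'}^2(f)\le\kappa\,\sigma_q^2(f)$ for every observable $f$.*

*Proof of Proposition 3.2 and Theorem 3.3.* See Appendix B. ∎

### 3.2 Absence of an ordering

While the velocity is $\pm\mathbf 1$, the contrast $\mathbf k\cdot X_t$ does not move. For a rapidly oscillating function of this contrast, these pauses account for the whole limiting variance (3.2). Any additional switching shortens them.

**Theorem 3.4.** *Let $d\ge2$ and suppose Assumption 2.2 holds. For any two distinct total rates $q,q'$, there is an $f\in\mathcal C$ with $\sigma_{q'}^2(f)<\sigma_q^2(f)$.*

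Taking $q$ canonical answers the first half of our question. For posterior distributions, the gain can grow polynomially with the size of the data.

**Corollary 3.5.** *Let $d\ge2$. Consider a model satisfying the smoothness, unique minimiser and Bernstein–von Mises conditions of [1, Assumptions 2.1, 2.3 and 2.4], whose score at $x_0$ is not almost surely zero. Suppose the posterior potential $U_n$ satisfies our Assumption 2.2 with probability tending to one. There are constants $c,C>0$ such that, with probability tending to one, some $f\in\mathcal C$ of unit posterior variance satisfies*
$$\sigma_{\rm ss}^2(f)\le Cn^{-1},\qquad\sigma_{\rm can}^2(f)\ge cn^{-1/2}.$$
*Here the subscripts refer to ZZ-SS with $m=1$ and to the canonical process.*

*Proof of Theorem 3.4 and Corollary 3.5.* See Appendix B. ∎

## 4. The subsample size

### 4.1 The sharp constant

For an integrable real random variable $G$, let $\bar G_m$ be the average of $m$ independent copies. Define
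$$\kappa_m=\sup_G\frac{\mathbb E|G|}{\mathbb E|\bar G_m|},$$
where the supremum is over $G$ not almost surely zero. Proposition H.3 of [1] gives $\kappa_m\le m$. Mattner [15] found the optimal constant for centred $G$. Gradient estimators are not centred, so we need the constant without that restriction.

**Proposition 4.1.** *For even $m$, $\kappa_m=2^m/\binom m{m/2}$. The sequence $\kappa_m$ is non-decreasing. Consequently $\kappa_m\le\sqrt{\pi(m+2)/2}$ for all $m$, and $\kappa_m\sim\sqrt{\pi m/2}$.*

*Proof.* See Appendix D. ∎

**Theorem 4.2.** *In the setting of (2.2), for every dimension, target and observable,*
$$\kappa_m^{-1}\sigma_1^2(f)\le\sigma_m^2(f)\le\kappa_m\sigma_1^2(f).\tag{4.1}$$
*For each $m$, neither constant can be improved. This remains true if one allows only ZZ-CV limits with $d=2$ and polynomial observables of degree at most two.*

*Proof.* We have $q_i^{(m)}\le q_i^{(1)}\le\kappa_mq_i^{(m)}$. Apply Theorem 3.1 in both directions. Sharpness is shown in Example 5.2. ∎

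**Remark 4.3** (Sampling without replacement). For a fixed data set and $m\le n/2$, (4.1) holds with $1+\sqrt{8m}$ in place of $\kappa_m$. To see this, draw $G_1,\dots,G_{2m}$ without replacement from a population with mean $\bar g$. The joint law of the differences $G_j-G_{m+j}$ is invariant under changes of their signs. Khinchin's inequality with constant $2^{-1/2}$ [19], followed by the Cauchy–Schwarz and Jensen inequalities, gives
$$2m\,\mathbb E|\bar G_m|\ge\mathbb E\Big|\sum_{j\le m}(G_j-G_{m+j})\Big|\ge\sqrt{m/2}\,\mathbb E|G_1-G_2|\ge\sqrt{m/2}\,\mathbb E|G_1-\bar g|.$$
Since also $|\bar g|\le\mathbb E|\bar G_m|$, we get $\mathbb E|G_1|\le(1+\sqrt{8m})\mathbb E|\bar G_m|$.

### 4.2 Computational cost

The effort needed to reach a given precision is proportional to the asymptotic variance times the cost per unit of process time. In the cost model of [1], the latter is proportional to $m$. Theorem 4.2 gives
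$$m\,\sigma_m^2(f)\ge\frac m{\kappa_m}\sigma_1^2(f)\ge\sigma_1^2(f).$$
Thus $m=1$ is optimal for every observable in every dimension, which is the conjecture in [1, Remark 4.8]. Moreover, a subsample of size $m$ loses at least the factor $m/\kappa_m\sim\sqrt{2m/\pi}$.

Larger subsamples might also permit tighter thinning bounds. Consider the idealised case in which every proposed switch is accepted. The cost per unit time is then $\frac m2\sum_i\Pi(q_i^{(m)})$, which is at least $m/\kappa_m$ times the cost for $m=1$. So even with perfect thinning, subsample size $m$ saves at most the factor $\kappa_m^2/m$. This factor is less than $3$ for every $m$ and tends to $\pi/2$.

## 5. Posterior means and variances

The observables in Section 3 oscillate rapidly. We now show that noise also helps for first and second moments. We work with the ZZ-CV limit (2.3) and take $\xi^*=0$.

### 5.1 A well-determined contrast

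Let $d=2$, and put
$$y=\xi_1-\xi_2,\qquad z=\epsilon(\xi_1+\xi_2),\qquad U=\tfrac12(y^2+z^2).$$
For small $\epsilon$, the contrast is determined much more accurately than the sum. This is the diagonally aligned case of [7, Section 2.1.1], where the long runs of the canonical process near $y=0$ were noticed.

**Proposition 5.1.** *Consider a sequence of such targets and total rates, with parameters $0<\epsilon\le\delta\to0$. Suppose that, for fixed $R,c,C>0$ and $i=1,2$,*
$$\big|q_i-R|y|\big|\le C\delta(|y|+|z|),\qquad q_1+q_2\ge\max\{2R|y|,\,c\delta|z|\}.\tag{5.1}$$
*Then*
$$\sigma_q^2(y)\to R\sqrt{2/\pi},\qquad\frac{\sigma_q^2(y^2)}{\log(1/\delta)}\to\frac1R\sqrt{2/\pi}.$$

*Proof.* See Appendix C. ∎

**Example 5.2** (Both extremes in one model). Let $\mathbf k=(1,-1)$ and
$$H=G\,\mathbf k\mathbf k^\top+\epsilon^2\mathbf 1\mathbf 1^\top,$$
where $G$ is bounded, has mean one and has a continuous density. By Lemma C.1, this Hessian arises from a model satisfying the assumptions of [1].

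The total rates are $\mathbb E|\pm\bar G_my+\epsilon z|$. They satisfy (5.1) with $\delta=\epsilon$ and $R=\mathbb E|\bar G_m|$. Hence, as $\epsilon\to0$,
$$\frac{\sigma_m^2(y)}{\sigma_1^2(y)}\to\frac{\mathbb E|\bar G_m|}{\mathbb E|G|},\qquad\frac{\sigma_m^2(y^2)}{\sigma_1^2(y^2)}\to\frac{\mathbb E|G|}{\mathbb E|\bar G_m|}.$$
A larger subsample therefore harms the second moment by exactly the factor by which it helps the first.

The ratio $\mathbb E|G|/\mathbb E|\bar G_m|$ is continuous in $L^1$ and is unchanged when $G$ is multiplied by a non-zero constant. Our restrictions on $G$ therefore do not change its supremum $\kappa_m$. This proves the sharpness in Theorem 4.2.

**Example 5.3** (Linear regression). Consider well-specified linear regression with standard normal errors and covariate vector $W\mathbf k+\epsilon W'\mathbf 1$. Here $W,W'$ are independent standard normal variables and $\epsilon\le1$. The total rates are $\mathbb E|\pm P+\epsilon P'|$, where
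$$P=\frac1m\sum_{j=1}^mW_j(W_jy+W_j'z),\qquad P'=\frac1m\sum_{j=1}^mW_j'(W_jy+W_j'z).$$
We have $\mathbb EP=y$, $\mathbb EP'=z$ and $\operatorname{Var}P=(2y^2+z^2)/m$. The symmetry $W'\mapsto-W'$ gives
$$\mathbb E|P|\ge|z|\,\mathbb E\Big|\frac1m\sum_jW_jW_j'\Big|\ge\frac{2|z|}{\pi\kappa_m}.$$
Since $q_1+q_2\ge2\max\{\mathbb E|P|,\epsilon\mathbb E|P'|\}$, condition (5.1) holds with $R=1$ and $\delta=\max\{\epsilon,m^{-1/2}\}$. Thus, allowing $m=\infty$,
$$\sigma_m^2(y^2)\sim\sqrt{2/\pi}\,\log\min\{\epsilon^{-1},m^{1/2}\}\qquad\text{as }\delta\to0.$$

For $m=1$, put $r=(y^2+z^2)^{1/2}$. Jointly Gaussian standard variables satisfy $2/\pi\le\mathbb E|G_1G_2|\le1$, so $4r/\pi\le q_1+q_2\le2\sqrt2\,r$. Inequality (C.1) below then gives
$$\sigma_1^2(y^2)\le\sqrt2\,\Pi(ry^2)+\tfrac\pi2\,\Pi(1/r)<5.$$
With collinear covariates, one observation per event thus beats the exact gradient by an unbounded factor, before any saving in computation is counted.

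### 5.2 Posterior means

The exact gradient need not be optimal even for a linear observable. Put $s=\xi_1$, $t=\xi_2/\epsilon$ and $U=\frac12s^2+\frac12(t-s)^2$. Let $\mathcal I$ be the Hessian of $U$ in $\xi$, and let $H=\mathcal I+\epsilon^{-3}Ge_2e_2^\top$ with $G$ uniform on $[-2,2]$. Lemma C.1 again supplies a model.

**Proposition 5.4.** *For the linear observable $f=2s-t$,*
$$\sup_{0<\epsilon\le1}\sigma_1^2(f)<\frac4{\sqrt\pi}=\lim_{\epsilon\to0}\sigma_\infty^2(f).$$

*Proof.* See Appendix C. ∎

**Remark 5.5.** The usual ranking of posterior means can be recovered in other models. In the ZZ-CV limit, every linear observable has the form $u\cdot\nabla U$. Taking $g$ linear in $\xi$ and $h=u\cdot v$ in Lemma A.2 gives
$$2\sum_i\frac{u_i^2}{\Pi(1/q_i)}\le\sigma_q^2(u\cdot\nabla U)\le2\sum_iu_i^2\,\Pi(q_i).$$
For linear regression with $N(0,\mathcal I)$ covariates, $q_i^{(1)}\ge\frac2\pi(\mathcal I_{ii}\,\xi^\top\mathcal I\xi)^{1/2}$ and $\Pi(q_i^{(\infty)})=(2\mathcal I_{ii}/\pi)^{1/2}$. For $d\ge3$ it follows that $\sigma_1^2\ge\sqrt{2(d-2)/\pi}\;\sigma_\infty^2$ for every linear observable.

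## 6. Discussion

In dimension one, noise in the gradient can only increase asymptotic variances. In higher dimensions, it makes some observables harder to estimate and others easier. For the subsample size, the largest possible gain and the largest possible loss are equal, and both are too small to compensate for the cost of reading $m$ observations per event.

Our results concern ergodic averages in stationarity. They do not compare burn-in times. Corollary 3.5 is consistent with the scaling limits of [1], because its observables vary on a much finer scale than $n^{-1/2}$. The examples of Section 5 concern the limiting process, so $n\to\infty$ is taken before $\epsilon\to0$.

The proof of Theorem 3.4 uses the fact that a contrast can remain constant for a positive fraction of the time. This does not happen for samplers with a continuous velocity distribution, such as the Bouncy Particle Sampler, and a different argument would be needed there. It would also be useful to know whether the gain over the canonical process in Proposition 5.4 is bounded over all Gaussian targets and linear observables.

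## Appendix A. Variational formulae

### A.1 Technical results

Inner products and norms are those of $L^2(\mu)$. For $S\subset\{1,\dots,d\}$, put $v_S=\prod_{i\in S}v_i$. These functions form an orthonormal basis in the velocity variable. By (2.1), the generator $L$ of the semigroup $(P_t)$ on $L^2(\mu)$ acts on $C_c^\infty(\mathsf E)$ as $L=A-D$, where, for $a=a(x)$,
$$A(av_S)=\sum_{i\notin S}(\partial_ia)\,v_{S\cup\{i\}}-\sum_{i\in S}(\partial_i^*a)\,v_{S\setminus\{i\}},\qquad D(av_S)=\Big(\sum_{i\in S}q_i\Big)av_S.\tag{A.1}$$
Call a function *even* or *odd* according to its behaviour under $v\mapsto-v$. The operator $A$ is antisymmetric, reverses parity and does not depend on $q$. The operator $D$ is non-negative and preserves parity.

**Lemma A.1.** *For $\alpha>0$, the space $(\alpha-L)C_c^\infty(\mathsf E)$ is dense in $L^2(\mu)$. Hence $C_c^\infty(\mathsf E)$ is a core for $L$.*

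*Proof.* Let $w$ be orthogonal to this space. The rates are locally bounded and $U\in C^1$, so the distributional derivative $v\cdot\nabla w$ belongs to $L^2_{\rm loc}$.

By mollification, both $\langle w,(\alpha-L)g\rangle=0$ and $\langle g,Lg\rangle\le0$ extend to compactly supported $g$ with $g,\,v\cdot\nabla g\in L^2$. For $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$, we therefore have
$$\begin{aligned}0=\langle w,(\alpha-L)(\chi^2w)\rangle&=\langle\chi w,(\alpha-L)(\chi w)\rangle-\langle w,(v\cdot\nabla\chi)\chi w\rangle\\&\ge\alpha\|\chi w\|^2-\sqrt d\,\|\nabla\chi\|_\infty\|w\|^2.\end{aligned}$$
Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives $w=0$. ∎

Put $M=\alpha+D$, $\|g\|_+^2=\langle g,Mg\rangle$ and $\|g\|_-^2=\langle g,M^{-1}g\rangle$. Note that $\|g\|_-^2\le\alpha^{-1}\|g\|^2$. The next lemma is a form of the standard variational principles for non-reversible resolvents [13, Chapter 4; 12], split according to parity. Velocity reversal plays a related role in [3, 4].

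**Lemma A.2.** *For a centred observable $f$,*
$$\tfrac12\sigma_{q,\alpha}^2(f)=\sup_{g\text{ even}}\big\{2\langle f,g\rangle-\|g\|_+^2-\|Ag\|_-^2\big\}=\inf_{h\text{ odd}}\big\{\|h\|_+^2+\|f+Ah\|_-^2\big\},$$
*where $g,h\in C_c^\infty(\mathsf E)$.*

*Proof.* Antisymmetry gives
$$2\langle f,g\rangle=2\langle f+Ah,g\rangle+2\langle h,Ag\rangle\le\|f+Ah\|_-^2+\|g\|_+^2+\|h\|_+^2+\|Ag\|_-^2.$$
So the supremum is at most the infimum.

Put $\Sigma=\langle f,(\alpha-L)^{-1}f\rangle=\frac12\sigma_{q,\alpha}^2(f)$. By Lemma A.1, there are $u_j\in C_c^\infty(\mathsf E)$ with $(M-A)u_j\to f$, and then $u_j\to(\alpha-L)^{-1}f$. Write $u_j=g_j+h_j$ with $g_j$ even and $h_j$ odd. Separating parities gives
$$Mg_j-(f+Ah_j)\to0,\qquad Mh_j-Ag_j\to0.$$
Hence $\|f+Ah_j\|_-=\|g_j\|_++o(1)$ and $\|Ag_j\|_-=\|h_j\|_++o(1)$. Moreover,
$$\|g_j\|_+^2+\|h_j\|_+^2=\langle u_j,(M-A)u_j\rangle\to\Sigma,\qquad\langle f,g_j\rangle=\langle f,u_j\rangle\to\Sigma.$$
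Both functionals therefore converge to $\Sigma$ along these sequences. ∎

For $h=\sum_ih_i(x)v_i$, formula (A.1) reads
$$Ah=-\sum_i\partial_i^*h_i+\sum_{i<j}(\partial_ih_j+\partial_jh_i)v_iv_j.\tag{A.2}$$
Inserting this in the infimum and letting $\alpha\downarrow0$ proves (3.1).

When $d=2$, inserting $g=a(x)+b(x)v_1v_2$ in the supremum gives, with $Q=q_1+q_2$,
$$\liminf_{\alpha\downarrow0}\sigma_{q,\alpha}^2(f)\ge2\,\Pi\left(2fa-Qb^2-\frac{(\partial_1a-\partial_2^*b)^2}{q_1}-\frac{(\partial_2a-\partial_1^*b)^2}{q_2}\right).\tag{A.3}$$

Suppose that $\Pi$ is Gaussian and $q$ grows at most linearly. For fixed $\alpha$, a cutoff and dominated convergence extend Lemma A.2 to smooth test functions which, together with their gradients, grow at most polynomially. The same extension then holds for (3.1) and (A.3).

### A.2 Proof of Theorem 3.1

Let $M'$ correspond to $q'$. The first hypothesis gives $M'\le\kappa M$. A set of even cardinality splits into pairs, so the second gives $M\le\kappa M'$ on even functions. Both operators act by multiplication in the basis $(v_S)$. Hence $(M')^{-1}\le\kappa M^{-1}$ on even functions.

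For odd $h$, the function $f+Ah$ is even. Each term in the infimum of Lemma A.2 for $q'$ is therefore at most $\kappa$ times the corresponding term for $q$. ∎

## Appendix B. Oscillating observables

### B.1 Technical lemma

Assumption 2.2 is in force. We extend $\sigma_q$ to functions of $(x,v)$ by the same definition. It satisfies the triangle inequality, since each $\sigma^2_{q,\alpha}$ is a non-negative quadratic form. The construction in the next proof is classical; see [17].

**Lemma B.1.** *Let $K\subset\mathsf E$ be compact and let $q$ be a total rate. There is a constant $C_K$ with the following property. If $r$ is bounded, vanishes outside $K$ and has $\mu(r)=0$, then $-Lu=r$ has a solution with $\|u\|_\infty\le C_K\|r\|_\infty$. The usual asymptotic variance of $r$ exists and equals $2\langle r,u\rangle$ for any bounded solution $u$. In particular, $\sigma_q^2(r)\le2C_K\|r\|_\infty^2$.*

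*Proof.* Enlarge $K$ so that $\mu(K)>0$. The kernel $\mathsf R=\int_0^\infty e^{-t}P_t\,dt$ is $\mu$-irreducible by [8, Theorem 1]. It is also weak Feller. Indeed, the rates are continuous, so processes started at nearby positions with the same velocity can be coupled to have the same velocity path on a bounded time interval with probability close to one.

Since $\mu$ has full support, compact sets are petite for $\mathsf R$. Consequently some finite sum $\sum_{j=1}^J\mathsf R^j$ is bounded below on $K$ by a fixed non-zero measure [16, Propositions 6.2.8 and 5.5.6]. The Markov kernel
$$\mathsf G=\sum_{j\ge1}2^{-j}\mathsf R^j=\tfrac12(\tfrac12-L)^{-1}$$
thus satisfies $\mathsf G\ge c1_K\otimes\nu$ for some $c>0$ and some probability measure $\nu$.

Put $\mathsf G_0=\mathsf G-c1_K\otimes\nu$. Since $\mathsf G_01=1-c1_K$, telescoping gives $\sum_{j\ge0}\mathsf G_0^j(c1_K)\le1$. So $w=\sum_{j\ge0}\mathsf G_0^jr$ satisfies
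$$\|w\|_\infty\le\|r\|_\infty/c,\qquad w-\mathsf Gw=r-c1_K\nu(w).$$
Integrating against $\mu$ shows that $\nu(w)=0$. Then $u=2\mathsf Gw$ solves $-Lu=r$.

Finally, for any bounded solution, ergodicity gives $\int_0^T\langle r,P_tr\rangle dt=\langle r,u-P_Tu\rangle\to\langle r,u\rangle$. ∎

### B.2 Proof of Proposition 3.2

**(i)** Put $\psi=N^{-1}\phi(x)\sin(Nx_i)$, and define
$$h_i=\partial_i\psi,\qquad h_j=-\partial_j\psi\quad(j\ne i),\qquad f_N=\sum_j\partial_j^*h_j\in\mathcal C.$$
Uniformly in $x$, $h_i=\phi\cos(Nx_i)+O(1/N)$ and $h_j=O(1/N)$ for $j\ne i$. For $j\ne l$, the sum $\partial_jh_l+\partial_lh_j$ vanishes if one index is $i$, and is $O(1/N)$ otherwise.

Fix $\eta>0$ and a smooth $\tilde q$ with $|\tilde q-q_i|\le\eta$ on the support of $\phi$. Let $u_N=\tilde q\psi+\sum_jh_jv_j$. By (A.1) and (A.2),
$$-Lu_N-f_N=(q_i-\tilde q)\,\phi\cos(Nx_i)\,v_i+O(1/N).$$
The left side has mean zero and is supported in a fixed compact set. Lemma B.1 gives
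$$\limsup_{N\to\infty}|\sigma_q(f_N)-\sigma_q(Lu_N)|\le C\eta,$$
with $C$ independent of $\eta$. The same lemma gives
$$\sigma_q^2(Lu_N)=2\langle u_N,Du_N\rangle=2\sum_j\Pi(q_jh_j^2)\to\Pi(q_i\phi^2).$$
Now let $\eta\to0$.

**(ii)** By the Riemann–Lebesgue lemma, $c_N\to0$. Lemma B.1 gives uniformly bounded solutions of $-Lu_N=f_N$. By Lemma A.1 they satisfy, in the sense of distributions,
$$v\cdot\nabla u_N(x,v)=\Lambda(x,v)u_N(x,v)-\sum_i\lambda_i(x,v)u_N(x,\mathsf F_iv)-f_N(x).\tag{B.1}$$
In particular, $v\cdot\nabla u_N$ is locally bounded, uniformly in $N$. Put $w_N=u_N\cos(N\mathbf k\cdot x)$, and let $w$ be any subsequential weak-$*$ limit of $w_N$ in $L^\infty$.

Observe that $\mathbf k\cdot v=0$ if and only if $v=\pm\mathbf 1$. For any other $v$ and any $\chi\in C_c^\infty(\mathbb R^d)$,
$$\int\chi w_N\,dx=-\frac1{N\,\mathbf k\cdot v}\int\sin(N\mathbf k\cdot x)\,v\cdot\nabla(\chi u_N)\,dx\to0.$$
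Thus $w(\cdot,v)=0$ unless $v=\pm\mathbf 1$.

Let $v=\pm\mathbf 1$. The factor $\cos(N\mathbf k\cdot x)$ is constant along $v$, and $\mathsf F_iv\ne\pm\mathbf 1$ because $d\ge2$. Multiplying (B.1) by this factor and passing to the limit gives
$$v\cdot\nabla w=\Lambda w-\phi/2.$$
This is an ordinary differential equation on almost every line parallel to $v$. We have $\Lambda\ge v\cdot\nabla U$ and $U\to\infty$, so $\int_0^\infty\Lambda(x+tv,v)dt=\infty$. The only bounded solution is therefore
$$w(x,v)=\frac12\int_0^\infty\phi(x+tv)\exp\Big(-\int_0^t\Lambda(x+sv,v)ds\Big)dt.$$
Hence the whole sequence $w_N$ converges weak-$*$ to $w$, and
$$\sigma_q^2(f_N)=2\langle\phi,w_N\rangle-2c_N\langle\phi,u_N\rangle\to2\langle\phi,w\rangle=W_q(\phi).\qquad∎$$

### B.3 Proofs of Theorems 3.3 and 3.4 and Corollary 3.5

*Proof of Theorem 3.3.* Theorem 3.1 shows that (a) implies (b). If (b) holds, Proposition 3.2(i) gives
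$$\kappa^{-1}\Pi(q_i\phi^2)\le\Pi(q_i'\phi^2)\le\kappa\,\Pi(q_i\phi^2)$$
for all non-negative $\phi\in C_c^\infty$. Continuity of the rates gives (a). ∎

*Proof of Theorem 3.4.* Suppose $q_i'(x)<q_i(x)$ for some $i$ and $x$. Apply Proposition 3.2(i) with $\phi$ supported near $x$ and $N$ large.

Otherwise $q_i'\ge q_i$ everywhere for all $i$, with strict inequality for some $i$ at some point $x$. Choose $\phi$ with $\phi(x)>0$. By (2.1), $\Lambda'-\Lambda=\frac12\sum_i(q_i'-q_i)$, which is non-negative and is positive near $x$. So $W_{q'}(\phi)<W_q(\phi)$, and Proposition 3.2(ii) applies. ∎

*Proof of Corollary 3.5.* Let $\hat x_n$ be the Bernstein–von Mises centring, and let $B_r$ be the ball of radius $rn^{-1/2}$ around it. By [1, Lemma E.2], $n^{-1}q_i^{\rm ss}$ converges in probability, uniformly on $B_2$, to the mean absolute value of the $i$-th score at $x_0$. By the proof of [1, Lemma E.6], $n^{-1/2}\nabla U_n(\hat x_n+n^{-1/2}\xi)\to\mathcal I\xi$ in probability, locally uniformly in $\xi$. So, with probability tending to one,
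$$\Lambda_{\rm ss}\ge cn\quad\text{and}\quad\Lambda_{\rm can}\le Cn^{1/2}\quad\text{on }B_2,\qquad\Pi(B_{1/2})\ge c.$$

Choose $0\le\phi\le1$, supported in $B_2$ and equal to one on $B_1$. Since $B_2$ is convex, (3.2) gives $W_{\rm ss}(\phi)\le1/(cn)$. Restricting (3.2) to $x\in B_{1/2}$ and $t\le(2\sqrt{dn})^{-1}$ gives $W_{\rm can}(\phi)\ge c'n^{-1/2}$. Finally, $\Pi(f_N^2)\to\Pi(\phi^2)/2\in[c/2,1/2]$. For the given data, take $N$ large and normalise $f_N$. ∎

## Appendix C. Proofs for posterior moments

### C.1 A family of models

**Lemma C.1.** *Let $\mathcal I$ be positive definite, let $u\in\mathbb R^d$, and let $G$ be bounded and centred with a continuous density. There is a model satisfying Assumptions 2.1, 2.3 and 2.4 of [1] for which $H=\mathcal I+Guu^\top$.*

*Proof.* The observations are pairs $(Y,G)$, with $Y\sim N(0,\mathcal I^{-1})$ independent of $G\in[-b,b]$. Choose $\varrho\in C_c^\infty(\mathbb R)$ equal to $t^2/2$ near zero. Model $Y$ as $N(x,\mathcal I^{-1})$ and, independently, model $G$ by the density $e^{-g\varrho(u\cdot x)}/Z(\varrho(u\cdot x))$ on $[-b,b]$. Misspecification is permitted in [1]. Up to a constant, the negative log-likelihood is
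$$\tfrac12(Y-x)^\top\mathcal I(Y-x)+G\varrho(u\cdot x)+\log\frac{Z(\varrho(u\cdot x))}{Z(0)}.$$
Its third derivatives are uniformly bounded. The last term is non-negative and $O(\|x\|^4)$. So the expectation is uniquely minimised at $x_0=0$, where the Hessian is $\mathcal I+Guu^\top$.

Take $\hat x_n=\bar Y_n$. Then $\nabla U_n(\hat x_n)=O_p(1)$. Since $|\varrho(t)|\le Ct^2$ and $\bar G_n\to0$, dominated convergence gives the Bernstein–von Mises limit. ∎

### C.2 Proof of Proposition 5.1

Under $\Pi$, the variables $y,z$ are independent and standard normal. Also $\partial_1=\partial_y+\epsilon\partial_z$ and $\partial_2=-\partial_y+\epsilon\partial_z$.

*Upper bounds.* Taking $h_1=-h_2=\eta(y)/2$ in (3.1) gives, for a polynomial $\eta$,
$$\sigma_q^2(y\eta-\eta')\le\tfrac12\Pi(Q\eta^2)+2\Pi(\eta'^2/Q).\tag{C.1}$$
With $\eta=1$ we get $\sigma_q^2(y)\le\Pi(Q)/2\to R\sqrt{2/\pi}$. With $\eta=y$ we get $\sigma_q^2(y^2)\le2\Pi(1/Q)+O(1)$. For $s>0$,
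$$\mathbb E\frac1{\max\{|y|,s\}}\le\sqrt{2/\pi}\,\log_+(1/s)+2.$$
Use this with $s=c\delta|z|/(2R)$ and integrate over $z$. By (5.1),
$$2\Pi(1/Q)\le R^{-1}\sqrt{2/\pi}\,\log(1/\delta)+O(1).$$

*Lower bound for $y$.* Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, and fix $\theta\in C_c^\infty(\mathbb R\setminus\{0\})$. In (A.3), take $a=\chi(z)\int_0^y\theta$ and $b=0$. On the support of $a$, $q_i/(R|y|)\to1$ uniformly. Also $\Pi(ya)=\Pi(\chi\theta)$. Hence
$$\liminf\sigma_q^2(y)\ge4\,\Pi\Big(\chi\theta-\frac{\chi^2\theta^2}{R|y|}\Big).$$
Letting $\chi\uparrow1$ and $0\le\theta\uparrow R|y|/2$ gives $R\sqrt{2/\pi}$.

*Lower bound for $y^2$.* Fix $\chi$ as before. By (5.1) there is a $K$ such that, for small $\delta$, $q_i\ge R|y|/2$ whenever $|y|\ge K\delta$ and $z\in\operatorname{supp}\chi$.

Let $\omega$ be smooth, with $0\le\omega\le1$, supported in $\{K\delta\le|y|\le2\}$ and equal to one on $\{2K\delta\le|y|\le1\}$. In (A.3), take $f=y^2-1$ and
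$$\beta(y)=-\frac{\omega(y)}{2R|y|},\qquad b=\chi(z)\beta(y),\qquad a=\chi(z)\Big(\beta(y)-\int_0^yt\beta(t)\,dt\Big).$$
Then $\partial_ya=\partial_yb-yb$, and consequently
$$\partial_1a-\partial_2^*b=\partial_2a-\partial_1^*b=\epsilon(\partial_za+\partial_zb-zb).$$
This function is $O(\epsilon(1+|y|^{-1}))$. It vanishes unless $|y|\ge K\delta$ and $z\in\operatorname{supp}\chi$. The last two terms of (A.3) therefore contribute $O(\epsilon^2/\delta^2)=O(1)$.

Gaussian integration by parts gives $\Pi(fa)=\Pi(y\partial_ya)=-\Pi(b)$. By (5.1), $\Pi(Qb^2)=\Pi(2R|y|b^2)+O(1)$. Hence
$$\sigma_q^2(y^2)\ge\Pi\Big(\frac{2\chi\omega-\chi^2\omega^2}{R|y|}\Big)-O(1)=\frac{\Pi(2\chi-\chi^2)}R\sqrt{2/\pi}\,\log(1/\delta)-O(1).$$
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\chi\uparrow1$. ∎

### C.3 Proof of Proposition 5.4

The law of $(s,t)$ does not depend on $\epsilon$. We have $\partial_1=\partial_s$, $\partial_2=\epsilon^{-1}\partial_t$ and $f=\partial_sU$. Both processes have $q_1=|f|$. Since $f\sim N(0,2)$, we have $2\Pi(|f|)=4/\sqrt\pi$.

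*The process with $m=1$.* Here $|t|\le\epsilon^2q_2\le|t|+\epsilon|t-s|$. Take a non-zero, non-negative $\psi\in C_c^\infty$ supported in $\{t\ne0,\ f>0\}$. For $\tau>0$, put
$$h_1=1+\tau\partial_t^*\psi,\qquad h_2=-\tau\epsilon\,\partial_s^*\psi.$$
The operators $\partial_s^*$ and $\partial_t^*$ commute, so $\partial_1^*h_1+\partial_2^*h_2=f$. On the support of $\psi$ we have $\partial_tq_1=-1$, and hence
$$\Pi(q_1h_1^2)=\Pi(|f|)-2\tau\Pi(\psi)+O(\tau^2).$$
On that support $q_2\asymp\epsilon^{-2}$, $h_2=O(\tau\epsilon)$ and $\partial_1h_2+\partial_2h_1=O(\tau/\epsilon)$. The remaining terms of (3.1) are thus $O(\tau^2)$, uniformly in $\epsilon\le1$. Taking $\tau$ small proves the strict inequality.

*The canonical process.* Here $q_2=|t-s|/\epsilon$. Taking $h_1=1$ and $h_2=0$ in (3.1) gives $\sigma_\infty^2(f)\le2\Pi(|f|)$.

For the lower bound, let $\theta\in C_c^\infty(\mathbb R^2)$ have support disjoint from the lines $s=0$ and $t=2s$. Let $\bar\theta(s)$ be its conditional mean given $s$, and define
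$$B(s,t)=e^{U(s,t)}\int_{-\infty}^t\big(\theta(s,t')-\bar\theta(s)\big)e^{-U(s,t')}dt'.$$
Then $-\partial_t^*B=\theta-\bar\theta$. The function $B$ vanishes unless $s$ lies in a compact subset of $\mathbb R\setminus\{0\}$. For large $|t|$ it equals $\pm\bar\theta(s)$ times the Gaussian Mills ratio at $|t-s|$. So $B$ and its derivatives are bounded.

Let $\chi$ be a smooth cutoff equal to one near zero, and put
$$a_2(s,t)=\chi(t-s)\int_s^t(\partial_s^*B)(s,t')\,dt'.$$
If the support of $\chi$ is small enough, $a_2$ has compact support disjoint from the line $t=2s$. In (A.3), take $a=\int_0^s\bar\theta+\epsilon^2a_2$ and $b=\epsilon B$. Then
$$\partial_1a-\partial_2^*b=\theta+\epsilon^2\partial_sa_2,\qquad\partial_2a-\partial_1^*b=\epsilon(\partial_ta_2-\partial_s^*B).$$
The first function has compact support on which $q_1>0$. The second vanishes on a strip around $t=s$, so it contributes $O(\epsilon^3)$. Also $\Pi(Qb^2)=O(\epsilon)$ and $\Pi(fa)=\Pi(\partial_sa)\to\Pi(\theta)$. Hence
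$$\liminf_{\epsilon\to0}\sigma_\infty^2(f)\ge2\,\Pi(2\theta-\theta^2/|f|).$$
Letting $0\le\theta\uparrow|f|$ almost everywhere completes the proof. ∎

## Appendix D. A sharp inequality for averages of i.i.d. random variables

We prove Proposition 4.1. The reduction to binomial variables follows the idea of [15] and [1, Appendix H]. We use two classical facts, for integers $1\le k<m/2$.

- **Simmons' inequality** [18]. If $B\sim\mathrm{Binomial}(m,k/m)$, then $\mathbb P(B<k)>\mathbb P(B>k)$.
- **The median–mean inequality** [11]. The median of $\mathrm{Beta}(k,m-k)$ is at most its mean $k/m$. For $k=1$ this is the inequality $(1-1/m)^{m-1}\le1/2$.

By convexity, $\mathbb E|\bar G_m|$ is non-increasing in $m$, so $\kappa_m$ is non-decreasing. Given the value for even $m$, the remaining assertions follow from Wallis' bounds $\sqrt{\pi l}\le4^l/\binom{2l}l\le\sqrt{\pi(l+1/2)}$.

Let $m$ be even and put $\beta=2^{-m}\binom m{m/2}$. A symmetric random sign has $\mathbb E|\bar G_m|=\beta$. It remains to prove $\mathbb E|\bar G_m|\ge\beta\,\mathbb E|G|$ in general.

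**Step 1: reduction.** We may assume that $G$ takes both signs. Put
$$p=\mathbb P(G>0),\qquad g_+=\mathbb E[G\mid G>0],\qquad g_-=-\mathbb E[G\mid G\le0],\qquad a=\frac{g_-}{g_++g_-}.$$
For $B\sim\mathrm{Binomial}(m,p)$, let
$$\varphi(p)=\mathbb E|B/m-a|,\qquad\ell(p)=p(1-a)+(1-p)a.$$
Conditioning on the signs of the summands gives $\mathbb E|\bar G_m|\ge(g_++g_-)\varphi(p)$, while $\mathbb E|G|=(g_++g_-)\ell(p)$. So it suffices to show $\varphi\ge\beta\ell$ for all $p,a\in[0,1]$.

The difference is affine in $a$ between consecutive multiples of $1/m$. By symmetry, we may therefore take $a=k/m$ with $k\le m/2$. For $k=0$ we have $\varphi=\ell$. Assume $k\ge1$, and put
$$w=1-2a,\qquad V=ma(1-a)\ge\frac{1+w}2,\qquad b(p)=\binom mkp^k(1-p)^{m-k}.$$

**Step 2: the minimiser.** Let $B'\sim\mathrm{Binomial}(m-1,p)$ and $T\sim\mathrm{Beta}(k,m-k)$. The density of $T$ is $\gamma(p)=Vb(p)/(p(1-p))$. Differentiating $\varphi$ gives
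$$\varphi'(p)=2\mathbb P(B'\ge k)-1=2\mathbb P(T\le p)-1.$$
Moreover,
$$\varphi(p)-(p-a)\varphi'(p)=2a(1-a)b(p),\tag{D.1}$$
since both sides vanish at $p=0$ and have derivative $2(a-p)\gamma(p)$.

The ratio $\varphi/\ell$ is at most one and equals one at both endpoints. It therefore attains its minimum $\delta>0$ at an interior point, which we now call $p$. There $\varphi=\delta\ell$ and $\varphi'=\delta w$. Since $\ell(p)=2a(1-a)+w(p-a)$, identity (D.1) gives $\delta=b(p)$.

If $k=m/2$, then $w=0$, so $p=1/2$ and $\delta=\beta$. Assume from now on that $k<m/2$. We have $\mathbb P(B'\ge k)=\mathbb P(B>k)+(1-a)\delta$. The equation $\varphi'=\delta w$ thus becomes $2\mathbb P(B>k)+\delta=1$, that is, $\mathbb P(B>k)=\mathbb P(B<k)$. The difference of these probabilities increases with $p$, so Simmons' inequality gives $p>a$.

**Step 3: distance from $a$.** The median–mean inequality gives $\varphi'(a)\ge0$. The density $\gamma$ is non-increasing on $[a,1]$. With $\rho=p(1-p)/(a(1-a))$, it follows that
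$$\delta w=\varphi'(p)\ge2(p-a)\gamma(p)=2(p-a)m\delta/\rho.$$
Thus $p-a\le w\rho/(2m)$, and
$$\rho\le1+\frac{w(p-a)}{a(1-a)}\le1+\frac{w^2\rho}{2V}\le1+\frac{w^2\rho}{1+w}.$$
Hence $\rho\le(1+w)/(1+w-w^2)\le1+w$. In particular $p\le a+w=1-a$. Therefore
$$\log\frac{b(a)}\delta=m\int_a^p\frac{t-a}{t(1-t)}\,dt\le\frac{m(p-a)^2}{2a(1-a)}\le\frac{w^2\rho^2}{8V}\le\frac{w^2(1+w)}4.\tag{D.2}$$

**Step 4: comparison with the central term.** Write $j!=\sqrt{2\pi j}\,(j/e)^je^{r(j)}$. Binet's formula states that
$$r(x)=\int_0^\infty e^{-tx}\sum_{l\ge1}\frac2{t^2+4\pi^2l^2}\,dt.$$
The sum is at most $1/12$, so $1/(12x)-r(x)$ is convex. This gives
$$r(k)+r(m-k)-2r(m/2)\le\frac1{12}\Big(\frac1k+\frac1{m-k}-\frac4m\Big)=\frac{w^2}{12V}\le\frac{w^2}6.$$
Since $b(a)=(2\pi V)^{-1/2}e^{r(m)-r(k)-r(m-k)}$ and $V=m(1-w^2)/4$,
$$\log\frac{b(a)}\beta\ge-\tfrac12\log(1-w^2)-\frac{w^2}6\ge\frac{w^2}3+\frac{w^4}4.$$
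Subtracting (D.2) yields
$$\log\frac\delta\beta\ge\frac{w^2}4\Big(w^2-w+\frac13\Big)>0.\qquad∎$$

## References

Result numbers for [1] refer to its revised version.

1. Agrawal, S., Bierkens, J. and Roberts, G. O. (2024). Large sample scaling analysis of the Zig-Zag algorithm for Bayesian inference. arXiv:2411.14983.
2. Andrieu, C., Durmus, A., Nüsken, N. and Roussel, J. (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.* **31**.
3. Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49** 1958–1981.
4. Bernard, E., Fathi, M., Levitt, A. and Stoltz, G. (2022). Hypocoercivity with Schur complements. *Ann. H. Lebesgue* **5**.
5. Bierkens, J. and Duncan, A. (2017). Limit theorems for the zig-zag process. *Adv. in Appl. Probab.* **49**.
6. Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* **47** 1288–1320.
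7. Bierkens, J., Kamatani, K. and Roberts, G. O. (2023). Scaling of piecewise deterministic Monte Carlo for anisotropic targets. arXiv:2305.00694.
8. Bierkens, J., Roberts, G. O. and Zitt, P.-A. (2019). Ergodicity of the zigzag process. *Ann. Appl. Probab.* **29**.
9. Bierkens, J. and Verduyn Lunel, S. M. (2019). Spectral analysis of the zigzag process. arXiv:1905.01691.
10. Fearnhead, P., Grazzi, S., Nemeth, C. and Roberts, G. O. (2024). Stochastic gradient piecewise deterministic Monte Carlo samplers. arXiv:2406.19051.
11. Groeneveld, R. A. and Meeden, G. (1977). The mode, median, and mean inequality. *Amer. Statist.* **31** 120–121.
12. Huang, L.-J., Mao, Y.-H. and Wang, T. (2021). Variational principles for asymptotic variance of general Markov processes. arXiv:2106.00324.
13. Komorowski, T., Landim, C. and Olla, S. (2012). *Fluctuations in Markov Processes*. Springer.
14. Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* **32**.
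15. Mattner, L. (2003). Mean absolute deviations of sample means and minimally concentrated binomials. *Ann. Probab.* **31** 914–925.
16. Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
17. Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.
18. Simmons, T. C. (1895). A new theorem in probability. *Proc. London Math. Soc.* **26**.
19. Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.* **58** 197–208.
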